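# Optimal-Order Portfolio Risk of the Eigenvalue-Regularized Two-Scale Covariance Matrix in a Gaussian Factor Model with Spherical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-scale covariance matrix (TSCV) of noisy high-frequency prices converges at the slow rate $n^{-1/6}$. We ask whether the minimum variance portfolio of NERIVE, the eigenvalue-regularized TSCV of Lam and Feng (2018), inherits this inefficiency. We use a driftless Gaussian factor model with $p$ synchronously observed assets, constant pervasive loadings, time-varying volatilities and hedgeable factor risk.

If $p/n\to\gamma>0$ and the noise covariance is a multiple of the identity, the answer is no. The actual variance of the portfolio is $O_P(1/p)$, the order of the theoretical minimum. The earlier bound under pervasive factors was $O_P(p)$. A variant that diagonalizes both scales achieves $O_P(1/p)$ for any well-conditioned noise covariance, provided $\gamma$ is below the number of training partitions. The reason is that the first $N$ eigenvectors of the TSCV miss the loadings by a squared distance of exact order $1/\max(N,n^{1/3})$, for $N$ from the number of factors up to a small multiple of $n^{1/2}$.

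In the isotropic one-factor model, keeping a fixed number of principal components instead gives a variance of order at least $n^{-2/3}$. In that model, when $p/n\to\infty$ with $\log p=o(n^{1/6})$, NERIVE achieves $O_P(1/n)$, and no rotation-equivariant estimator achieves a smaller order.

*Key words and phrases.* High frequency data; Microstructure noise; Minimum variance portfolio; Nonlinear shrinkage; Pervasive factors; Dispersion bias.

*JEL classification:* C13, C14, C55, C58.

## 1 Introduction

Under microstructure noise, volatility can be estimated from $n$ prices at the rate $n^{-1/4}$ and no faster (Gloter and Jacod, 2001). Pre-averaging attains this rate (Jacod et al., 2009; Christensen et al., 2010). The two-scale covariance matrix (TSCV) of Zhang (2011) attains only $n^{-1/6}$. It is therefore natural to expect a portfolio built from the TSCV to be inefficient too.

Lam and Feng (2018) build such a portfolio. Their estimator, NERIVE, applies the data splitting of Abadir et al. (2014) and Lam (2016) to the TSCV. It takes eigenvectors from one part of the data and estimates the variance along each of them from another part. Under pervasive factors and $p^{3/2}/n\to\gamma$, their Theorem 5 bounds the actual variance of the minimum variance portfolio by $O_P(p)$. They note that this bound is loose, and they suggest that a faster estimator in place of the TSCV could improve the method.

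Their tables contain a curious pattern. Pre-averaging clearly helps the principal component method POET of Fan et al. (2013), but it hardly helps NERIVE. With 73 stocks and a one-day window, it lowers the out-of-sample standard deviation of POET from 5.2% to 4.2%, while that of NERIVE moves from 4.2% to 4.3% (their Table 5). Both methods start from the eigenvectors of the TSCV. Can a change of eigenvalues alone repair the slow rate of those eigenvectors?

Existing work points to a negative answer. Goldberg et al. (2022) show that the risk of a large principal component portfolio is driven by error in the leading eigenvector, which they call the dispersion bias. They find that correcting the leading eigenvalue does not help. Gurdogan and Shkolnik (2024) extend this to several factors. Both papers keep the sample size fixed and correct the eigenvectors.

Other guarantees for large portfolios come from constraining the weights or imposing sparsity (Dai et al., 2019; Cai et al., 2020; Ding et al., 2021). Chang et al. (2026) analyze nonlinear shrinkage after a preliminary factor fit, for low frequency data. Work on overestimating the number of factors studies how to keep the extra components from doing harm (Barigozzi and Cho, 2020; Liao et al., 2026).

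In this paper we show that the answer is positive, and that the extra components are the reason. We consider a driftless Gaussian factor model with constant loadings and synchronous observations. For $p/n\to\gamma>0$ and the usual scale $K\asymp n^{2/3}$, our findings are as follows.

1. The leading eigenvectors of the TSCV estimate the loadings only at the rate $n^{-1/6}$. The missing information lies in the subsequent eigenvectors, and the span of the first $n^{1/2}$ contains the loadings to within $n^{-1/4}$ (Theorem 2).
2. NERIVE uses this information without being told the number of factors. If the noise is spherical and the factors can be hedged, its actual variance has the optimal order $1/p$ (Theorem 3). The idiosyncratic covariance may be dense and time-varying. A simple variant handles non-spherical noise when $\gamma$ is below the number of training partitions.
3. Already in the isotropic one-factor model, a portfolio that keeps $o(n^{1/2})$ principal components of the TSCV cannot reach this order (Theorem 4).

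Theorem 4 also shows that no rotation-equivariant estimator reaches the order $1/p$ in that model once $p/n\to\infty$. To our knowledge, these are the first results that determine the order of the risk of NERIVE under pervasive factors.

Section 2 sets up the model and shows that the TSCV contains a pre-averaging estimator. Section 3 gives the assumptions and theorems, and Section 4 discusses their practical meaning. Section 5 concludes, and Section 6 contains the proofs.

## 2 Framework and Methodology

The log-prices of $p$ assets follow
$$X_t=BF_t+Z_t,\qquad dF_t=\Lambda_t^{1/2}dW_t^F,\qquad dZ_t=\Psi_t^{1/2}dW_t^Z,\qquad t\in[0,1], \tag{2.1}$$
with $F_0=0$, $Z_0=0$ and independent standard Brownian motions $W^F$ and $W^Z$. The number of factors $r\ge1$ is fixed. The loading matrix is $B=p^{1/2}U$ with $U^{\rm T}U=I_r$. The integrated covariance matrix is
$$\Sigma=\int_0^1(B\Lambda_tB^{\rm T}+\Psi_t)\,dt,$$
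and the actual variance of a portfolio $w$ is $R(w)=w^{\rm T}\Sigma w$.

For a fixed integer $L\ge2$ we observe
$$Y_s=X_{s/(nL)}+\epsilon_s,\qquad s=1,\ldots,nL.$$
Partition $j$ consists of the $n$ observations with $(j-1)n<s\le jn$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semi-definite order. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order, and $a\vee b=\max(a,b)$.

### 2.1 Two-Scale Covariance Estimator

Put
$$[Y,Y^{\rm T}]_j^{(k)}=\frac1k\sum_s(Y_{s+k}-Y_s)(Y_{s+k}-Y_s)^{\rm T},$$
where $s$ and $s+k$ both lie in partition $j$. The TSCV of that partition is
$$\widetilde\Sigma_j=[Y,Y^{\rm T}]_j^{(K)}-\kappa\,[Y,Y^{\rm T}]_j^{(1)},\qquad \kappa=\frac{n-K}{K(n-1)}. \tag{2.2}$$
This value of $\kappa$ cancels the bias from i.i.d. noise exactly.

The slow scale $K$ seems to discard everything that happens over shorter windows. The next proposition shows that this information is only downweighted. We state it for the first partition. Define the pre-averaged return with window $k$ by
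$$\bar Y_s=\frac1k\sum_{i=1}^k(Y_{s+k+i}-Y_{s+i}).$$

**Proposition 1.** *Let $2\le 2k\le K\le n/2$, and let*
$$\mathcal S_k=\{2Ka+2kb:\ 0\le a<\lfloor n/(2K)\rfloor,\ 0\le b<\lfloor K/(2k)\rfloor\}.$$
*Then for any data,*
$$\sum_{s\in\mathcal S_k}(\bar Y_{s+K}-\bar Y_s)(\bar Y_{s+K}-\bar Y_s)^{\rm T}\preceq\frac{2K}{k}[Y,Y^{\rm T}]_1^{(K)}.$$

*Proof of Proposition 1.* With $Y^K_s=Y_{s+K}-Y_s$, we have
$$\bar Y_{s+K}-\bar Y_s=\frac1k\sum_{i=1}^k(Y^K_{s+k+i}-Y^K_{s+i}).$$
By the Cauchy–Schwarz inequality, for any $x\in\mathbb R^p$,
$$\{x^{\rm T}(\bar Y_{s+K}-\bar Y_s)\}^2\le\frac2k\sum_{i=1}^{2k}(x^{\rm T}Y^K_{s+i})^2.$$
The windows $(s,s+2k]$, $s\in\mathcal S_k$, are disjoint subsets of $(0,n-K]$. Summing over them gives the result. □

The windows $(s+K,s+K+2k]$ are disjoint from one another and from those above. The left side is therefore a pre-averaging estimator built from non-overlapping windows, up to a constant factor. A single TSCV thus contains such estimators for all $k\le K/2$, including the efficient choice $k\asymp n^{1/2}$.

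### 2.2 The Eigenvalue-Regularized Estimators

Let $\widetilde\Sigma_{-j}=\sum_{\ell\ne j}\widetilde\Sigma_\ell$. For invertible matrices $P_{-j}$ such that $P_{-j}^{\rm T}\widetilde\Sigma_{-j}P_{-j}$ is diagonal, consider
$$\sum_{j=1}^L(P_{-j}^{\rm T})^{-1}\,{\rm diag}(P_{-j}^{\rm T}\widetilde\Sigma_jP_{-j})\,P_{-j}^{-1}. \tag{2.3}$$
Taking $P_{-j}$ orthogonal gives NERIVE, which we denote by $\widehat\Sigma$.

We also study the estimator $\widehat\Sigma^\circ$ obtained by requiring instead that
$$P_{-j}^{\rm T}V_{-j}P_{-j}=I_p,\qquad V_{-j}=\frac1n\sum_{\ell\neq j}[Y,Y^{\rm T}]_\ell^{(1)}. \tag{2.4}$$
This basis diagonalizes both scales of the training data. It is a form of preconditioning before shrinkage, an idea used with a factor model by Ledoit and Wolf (2017). In both estimators, a basis within a multiple eigenspace is drawn uniformly at random.

An estimator based on the observed returns is *rotation-equivariant* if replacing every $Y_s$ by $OY_s$, with $O$ orthogonal, changes its value $M$ to $OMO^{\rm T}$. For a randomized estimator this is meant in distribution. NERIVE is rotation-equivariant, and $\widehat\Sigma^\circ$ has the same property for every invertible $O$.

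## 3 Asymptotic Theory

Let $n,p\to\infty$, and define
$$m=n/K,\qquad \nu=\min(p,n)^{1/2}.$$
In the assumptions below, $c_0$ and $C_0$ are positive constants.

*Assumption on the volatility:*

(V1) The matrices $\Lambda_t$ and $\Psi_t$ are non-random and measurable in $t$, with eigenvalues in $[c_0,C_0]$.

*Assumptions on the microstructure noise:*

(E1) With probability tending to one, $\|(\epsilon_1,\ldots,\epsilon_{nL})\|^2\le C_0(n+p)$.

(E2) The $\epsilon_s$ are i.i.d. $N(0,\Omega)$ and independent of $X$, and the eigenvalues of $\Omega$ lie in $[c_0,C_0]$.

*Other assumptions:*

(A1) $(K/n+n/K^2)\log^2p\to0$, $m\le C_0p^{1/2}$ and $n^{1/2}/p\to0$.

(A2) $\|(I_p-UU^{\rm T})\mathbf 1_p\|^2\ge c_0p$.

Volatilities that are independent of all other processes and obey the bounds in (V1) are covered by conditioning. No sparsity is imposed on $\Psi_t$.

Assumption (E2) implies (E1), with a larger constant. Assumption (E1) alone allows arbitrary dependence on the prices.

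For $K\asymp n^{2/3}$, Assumption (A1) holds when $n^{2/3}=O(p)$ and $\log p=o(n^{1/6})$. This includes both regimes of Lam and Feng (2018). Assumption (A2) says that a fully invested, diversified portfolio can have zero factor exposure.

Below, $c$ and $C$ denote positive constants that depend only on $c_0$, $C_0$, $r$ and $L$ (and on $\gamma$ for $\widehat\Sigma^\circ$). They may change from line to line.

**Theorem 2.** *Let (V1), (E1) and (A1) hold. Let $S$ be the sum of $\widetilde\Sigma_j$ over a non-empty set of partitions, and let $\Pi_N$ project onto the eigenvectors of its $N$ largest eigenvalues. With probability tending to one, for all unit vectors $u$ in the column space of $B$ and all $r\le N\le\nu$,*
$$\|(I_p-\Pi_N)u\|^2\le\frac{C}{N\vee m},$$
*and, whenever $N\vee m\le c\nu$,*
$$\|(I_p-\Pi_N)u\|^2\ge\frac{c}{N\vee m}.$$

Take $p\asymp n$ and $K\asymp n^{2/3}$. At $N=r$ the distance has the familiar order $n^{-1/6}$, and it stays at that order until $N\asymp n^{1/3}$. It then falls like $N^{-1/2}$ and reaches $n^{-1/4}$ at $N\asymp n^{1/2}$.

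The eigenvalues in this last range decay like $N^{-2}$ (Lemma 2), as for the spurious factors of integrated series in Onatski and Wang (2021). Their eigenvectors correspond to no factor, yet together they contain most of the estimation error of the leading eigenvectors.

**Remark 1.** *Theorem 2 allows non-synchronous trading on the grid. Suppose that each asset is last traded at a non-random time in each interval $((s-1)/(nL),s/(nL)]$. The previous-tick errors are then independent over $s$, and their squared lengths have first two moments $O(p/n)$ and $O(p^2/n^2)$. By Chebyshev's inequality they can be absorbed into (E1).*

### 3.1 Application to Portfolio Allocation

For a positive definite $M$, write
$$w(M)=\frac{M^{-1}\mathbf 1_p}{\mathbf 1_p^{\rm T}M^{-1}\mathbf 1_p}.$$
Put $\widehat w=w(\widehat\Sigma)$, $\widehat w^\circ=w(\widehat\Sigma^\circ)$ and $w_{\rm theo}=w(\Sigma)$.

Under (V1) and (A2), $R(w_{\rm theo})\asymp1/p$. Indeed, every fully invested portfolio has $R(w)\ge c_0\|w\|^2\ge c_0/p$. The portfolio proportional to $(I_p-UU^{\rm T})\mathbf 1_p$ has variance at most $C/p$.

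Let $\delta=\sup_t\{\lambda_1(\Psi_t)-\lambda_p(\Psi_t)\}$, which is at most $C_0$.

**Theorem 3.** *Let (V1), (E2), (A1) and (A2) hold.*

*(i) If $\Omega$ is a multiple of $I_p$, then $\|\widehat w\|^2=O_P(1/p)$ and*
$$R(\widehat w)=O_P\Big(\frac1p+\frac1n+\frac{\delta^2n^{1/2}}{p^{3/2}}\Big).$$

*(ii) If $p/n\to\gamma\in(0,L-1)$, then for any $\Omega$ allowed by (E2), $\|\widehat w^\circ\|^2=O_P(1/p)$ and $R(\widehat w^\circ)=O_P(1/p)$.*

When $p/n\to\gamma>0$, part (i) gives $R(\widehat w)/R(w_{\rm theo})=O_P(1)$. When $p^{3/2}/n\to\gamma$, it gives $O_P(p^{-3/4})$ in general and $O_P(1/p)$ if $\delta=0$. In both regimes the maximum exposure is $O_P(p^{-1/2})$, and the gross exposure $\sum_i|\widehat w_i|$ is $O_P(1)$. In their broader model, Lam and Feng (2018) obtain $O_P(p)$ for the variance and $O_P(p^{1/2})$ for the maximum exposure.

**Remark 2.** *The following heuristic is not used in the proofs. By Theorem 2, the $i$th eigenvector typically has squared overlap of order $i^{-2}$ with the loadings, for $m<i<\nu$. Its true variance is then of order $1+p/i^2$. The held-out partition reveals this, so the portfolio avoids about $p^{1/2}$ eigenvectors. The factor exposure that remains is of order $p^{-1/2}$, and its square matches the idiosyncratic variance.*

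### 3.2 Lower Bounds

By the *isotropic one-factor model* we mean (2.1) with $r=1$, $U=u$, $\Lambda_t=1$ and $\Psi_t=I_p$, together with (E2) for $\Omega=I_p$ and
$$c_0\le p^{-1/2}u^{\rm T}\mathbf 1_p\le1-c_0.$$

**Theorem 4.** *Consider the isotropic one-factor model under (A1).*

*(i) Let $q_1,q_2,\ldots$ be the ordered eigenvectors of $S=\sum_{j=1}^L\widetilde\Sigma_j$. Let $N\geq1$ be non-random with $N\vee m\le c\nu$, and put*
$$M=\ell_0I_p+\sum_{i=1}^N\ell_iq_iq_i^{\rm T},$$
*where $\ell_0>0$ and $\ell_i\ge0$ are any functions of the eigenvalues of $S$. With probability tending to one,*
$$R(w(M))\ge c\,(N\vee m)^{-2}.$$

*(ii) For any positive definite rotation-equivariant estimator $M$ and all large $n$,*
$$\mathbb P\{R(w(M))\ge c\,(1/p+1/n)\}\ge1/100.$$

Part (i) covers the oracle version of POET in which the residual covariance matrix is replaced by the true one. For $p\asymp n$, $K\asymp n^{2/3}$ and fixed $N$, its variance exceeds that of NERIVE by a factor of order at least $n^{1/3}$.

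Part (ii) covers rotation-equivariant estimators built on multi-scale, kernel or pre-averaged matrices. Combined with Theorem 3(i), it shows that none of them improves on the order attained by NERIVE in this model. It does not cover corrections that use the direction $\mathbf 1_p$, such as that of Goldberg et al. (2022).

## 4 Practical Implementation

The bounds in Theorem 3 do not involve $K$. When $p\asymp n$, they hold for every $K$ between $n^{1/2}\log^2n$ and $n/\log^3n$, although at the upper end the TSCV converges only logarithmically. This agrees with the weak sensitivity to $K$ reported by Lam and Feng (2018). The estimator $\widehat\Sigma^\circ$ needs no further tuning parameter. It only replaces each eigenvalue problem by a generalized one.

Theorems 3 and 4 suggest that pre-averaging should matter much more for a principal component method than for NERIVE. The simulations with factors in Lam and Feng (2018, Table 3) show this too. With a one-day window, pre-averaging lowers the actual risk of POET from 20% to 18% and leaves that of NERIVE at 17%. Their design has time-varying loadings and non-synchronous trading, so it illustrates the mechanism without being an instance of our theorems.

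## 5 Conclusion

The inefficiency of the TSCV lies in how it weights the information in the data. The information itself survives in a growing number of eigenvectors. In our model, with $p\asymp n$ and spherical noise, data splitting recovers enough of it to give portfolio risk of optimal order.

Our results concern orders and not constants. We have not proved the order $1/p$ for the original NERIVE under non-spherical noise, nor for $p/n\to0$ with a general idiosyncratic covariance. Theorem 3 also leaves out drift, leverage, jumps and non-synchronous trading.

## 6 Proof of Theorems

Let $D$ be the $q\times q$ tridiagonal matrix with 2 on the diagonal and $-1$ next to it. It is the covariance matrix of successive differences of white noise, and its eigenvalues are $4\sin^2\{\pi i/(2q+2)\}$, $i=1,\ldots,q$. Hence, for $q\asymp n$ and $a\asymp n$,
$${\rm tr}(I+aD)^{-2}\le{\rm tr}(I+aD)^{-1}\asymp n^{1/2}. \tag{6.1}$$

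Let $g$ be standard normal and $M$ symmetric. Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $M$, gives
$$\mathbb P\{|g^{\rm T}Mg-{\rm tr}M|>C(\|M\|_Fz^{1/2}+\|M\|z)\}\le4e^{-z},\qquad z>0. \tag{6.2}$$

**Lemma 1.** *Let $\Xi$ be a centered Gaussian $d_1\times d_2$ matrix.*

*(i) Suppose that for each unit vector $x$, the covariance matrix of $\Xi^{\rm T}x$ has trace at most $a$ and norm at most $b$. Then $\|\Xi\|^2\le C\{a+b(d_1+z)\}$ with probability at least $1-4e^{-z}$.*

*(ii) Suppose that the columns are independent, with covariance eigenvalues between two constant multiples of $\sigma^2$. Let $d=d_1\vee d_2$. If $\min(d_1,d_2)\le cd$, then all $\min(d_1,d_2)$ squared singular values lie in $[c\sigma^2d,C\sigma^2d]$ with probability at least $1-Ce^{-cd}$.*

*Proof of Lemma 1.* For (i), apply (6.2) on a $1/2$-net of the unit sphere with at most $5^{d_1}$ points.

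For (ii), the image of a fixed unit vector of the smaller space is a $d$-dimensional Gaussian vector with covariance eigenvalues of order $\sigma^2$. By (6.2), its squared length is of exact order $\sigma^2d$ except with probability $4e^{-cd}$. A $1/2$-net gives the upper bound. An $\eta$-net with a small constant $\eta$ has at most $(3/\eta)^{\min(d_1,d_2)}$ points, and it then gives the lower bound. □

For $S$ as in Theorem 2, let $H$ be the sum of $[Y,Y^{\rm T}]_j^{(K)}$ over the same partitions. Put
$$\theta_N=pm/N^2,\qquad \bar N=\lceil\nu\vee m\rceil.$$
Under (A1) we have $m\to\infty$ and $\bar N\asymp\nu$. We also use
$$n+p\le2np/\nu^2,\quad\text{so that}\quad(n+p)/K\le2\theta_\nu. \tag{6.3}$$

**Lemma 2.** *Under (V1), (E1) and (A1), the following hold simultaneously with probability tending to one.*

*(a) $H-C\theta_\nu I_p\preceq S\preceq H$.*

*(b) $UU^{\rm T}\preceq CN^{-1}(I_p+H/\theta_N)$ for $m\le N\le\bar N$.*

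*(c) $\lambda_r(H)\ge cp$, and $\lambda_N(H)\ge c\theta_{N\vee m}$ whenever $N\vee m\le c\nu$.*

*(d) $\lambda_{N+1}(H)\le C\theta_{N\vee m}$ for $r\le N\le\bar N$.*

*(e) For $m\le N\le\nu$ and each unit vector $u$ in the column space of $U$, there is an $x$ with $u^{\rm T}x=1$ and $x^{\rm T}(H+\theta_NI_p)x\le CN\theta_N$.*

*Proof of Lemma 2.* We write $Y,X,F,Z,\epsilon$ for the matrices with $nL$ columns holding the values at the observation times. Each use of Lemma 1 at an integer $N\ge m$ fails with probability at most $Ce^{-cN}$. These probabilities sum to $o(1)$, so we may treat all $N$ at once.

(a) Let $\Delta$ denote successive differences. Lemma 1(i) gives $\|\Delta F\|^2\le C$ and $\|\Delta Z\|^2\le C(1+p/n)$. Together with (E1), this yields
$$\|\Delta Y\|^2\le C(n+p). \tag{6.4}$$
Now use $0<\kappa\le1/K$ and (6.3).

(b) Apply Proposition 1 in one of the partitions that make up $S$, with $k=\lfloor n/(2N)\rfloor$. Then $2k\le K$, and $d=|\mathcal S_k|$ lies in $[N/8,N]$. Let
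$$\check Y=B\check F+\check Z+\check\epsilon$$
be the $p\times d$ matrix with columns $\bar Y_{s+K}-\bar Y_s$. The proposition gives
$$\check Y\check Y^{\rm T}\preceq(8N/m)H. \tag{6.5}$$

The windows are disjoint. Hence $\check F$ and $\check Z$ have independent columns, with covariance eigenvalues of order $k/n\asymp1/N$. By Lemma 1(ii),
$$\check F\check F^{\rm T}\succeq cI_r,\qquad cp/N\le\sigma_d^2(\check Z)\le\|\check Z\|^2\le Cp/N. \tag{6.6}$$
The matrix $\check\epsilon$ is $\epsilon$ times a matrix whose columns have disjoint supports, each with $4k$ non-zero entries $\pm1/k$. By (E1) and (6.3),
$$\|\check\epsilon\|^2\le4\|\epsilon\|^2/k\le CpN/\nu^2\le Cp/N. \tag{6.7}$$
Thus, for every $x$,
$$cp\|U^{\rm T}x\|^2\le\|\check F^{\rm T}B^{\rm T}x\|^2\le2\|\check Y^{\rm T}x\|^2+\frac{Cp}{N}\|x\|^2\le\frac{16N}{m}x^{\rm T}Hx+\frac{Cp}N\|x\|^2.$$
Dividing by $p$ proves (b).

(c) Apply (b) with $N=\lceil m\rceil$ to a unit vector $x$ in the column space of $U$. This gives $1\le C/m+Cx^{\rm T}Hx/p$, so $\lambda_r(H)\ge cp$.

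Next, carry out the construction in (b) at $N'=\lceil16(N\vee m)\rceil$, so that $d-r\ge N$. Since $B\check F$ has rank at most $r$, (6.6) and (6.7) give
$$\sigma_{d-r}(\check Y)\ge\sigma_d(\check Z)-\|\check\epsilon\|\ge(p/N')^{1/2}(c-CN'/\nu).$$
When $N'/\nu$ is below a small constant, (6.5) yields $\lambda_N(H)\ge cpm/N'^2$.

(d) Write $H=K^{-1}Y\nabla\nabla^{\rm T}Y^{\rm T}$, where $\nabla$ forms the lag-$K$ differences within the chosen partitions. Then $\|\nabla\|\le2$, and $\nabla$ annihilates constant rows.

For unit $x$, the covariance matrix of $x^{\rm T}Z\nabla$ has entries bounded by $CK/n$, with at most $2K$ non-zero entries in each row. Lemma 1(i) gives $\|Z\nabla\|^2\le C(K+pK^2/n)$. Hence
$$\lambda_{r+1}(H)\le K^{-1}\|(Z+\epsilon)\nabla\|^2\le C(1+p/m+\theta_\nu)\le C\theta_m.$$
This settles the case $N\le2m$.

For $m\le N\le\bar N$, cut $\{1,\ldots,nL\}$ into $N$ consecutive blocks with lengths of order $n/N$. Let $Z^*$ replace each column of $Z$ by the first column of its block, and define $F^*$ and $X^*$ likewise. For unit $x$, the covariance matrix of $x^{\rm T}(Z-Z^*)$ is block diagonal with entries bounded by $C/N$. Its trace is at most $Cn/N$ and its norm is at most $Cn/N^2$. The same is true for $F-F^*$. By Lemma 1(i), (E1) and (6.3),
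$$\|Z-Z^*+\epsilon\|^2\le Cpn/N^2,\qquad\|F-F^*\|^2\le Cn/N. \tag{6.8}$$
The matrix $BF+Z^*$ has rank at most $N+r$. Therefore
$$\lambda_{N+r+1}(H)\le4K^{-1}\|Z-Z^*+\epsilon\|^2\le C\theta_N,$$
which gives the remaining cases of (d).

(e) Let $\Delta^*$ denote the $N-1$ increments between the first points of consecutive blocks. The columns of $\Delta^*Z$ and $\Delta^*F$ are independent, with covariance eigenvalues of order $1/N$. With $Q=I_p-UU^{\rm T}$, Lemma 1(ii) gives
$$\sigma_{N-1}^2(Q\Delta^*Z)\ge cp/N,\qquad\|\Delta^*X\|^2\le Cp.$$
So there is a vector $z$, orthogonal to the columns of $U$, with
$$z^{\rm T}\Delta^*Z=-u^{\rm T}\Delta^*X,\qquad\|z\|^2\le CN.$$
Put $x=u+z$. This vector has zero return over every block increment, like the zero variance portfolios of Chang et al. (2026). Hence $x^{\rm T}X^*\nabla=0$. Since $\|B^{\rm T}x\|^2=p$ and $\|x\|^2\le CN$, (6.8) gives
$$x^{\rm T}Hx\le\frac4K\|x^{\rm T}(X-X^*+\epsilon)\|^2\le\frac CK\Big(\frac{pn}N+N\frac{pn}{N^2}\Big)\le CN\theta_N.\qquad\square$$

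*Proof of Theorem 2.* By Lemma 2(a), we can choose $S^+=S+C\theta_\nu I_p$ so that
$$H\preceq S^+\preceq H+C\theta_\nu I_p.$$
This matrix has the same eigenvectors $q_i$ as $S$. Denote its eigenvalues by $\mu_i$.

For a unit vector $x$ in the range of $I_p-\Pi_N$, Lemma 2(d) gives $x^{\rm T}Hx\le\mu_{N+1}\le C\theta_{N\vee m}$. Lemma 2(b), applied at $\lceil N\vee m\rceil$, then gives $\|U^{\rm T}x\|^2\le C/(N\vee m)$. This is the upper bound.

For the lower bound we may assume $N\ge m$, by monotonicity in $N$. Put $a_i=u^{\rm T}q_i$. We bound $\sum_{i\le N}a_i^2/\mu_i$ using Lemma 2(c) and the upper bound just proved.

- The indices $i\le r$ contribute at most $C/p$.
- The indices $r<i\le\lceil m\rceil$ contribute at most $(C/m)/\theta_m=C/p$.
- A dyadic range $N_1<i\le\min(2N_1,N)$ with $N_1\ge m$ contributes at most $(C/N_1)/\theta_{2N_1}\le CN_1/(pm)$.

The total is at most $CN/(pm)$.

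Let $N'=AN\le\nu$ for an integer $A$, and take $x$ from Lemma 2(e) at $N'$. By the Cauchy–Schwarz inequality,
$$1\le x^{\rm T}(S^++\theta_{N'}I_p)x\cdot\sum_i\frac{a_i^2}{\mu_i+\theta_{N'}}\le CN'\theta_{N'}\Big(\frac{N}{pm}+\frac1{\theta_{N'}}\sum_{i>N}a_i^2\Big)=\frac CA+CAN\sum_{i>N}a_i^2.$$
Here $C$ does not depend on $A$. Taking $A=\lceil2C\rceil$ completes the proof. □

**Lemma 3.** *Let (V1), (E2) and (A1) hold. With probability tending to one,*
$$\widehat\Sigma\succeq cI_p,\qquad{\rm tr}(U^{\rm T}\widehat\Sigma^{-1}U)\le C/\nu,\qquad\#\{i:\lambda_i(\widehat\Sigma)>C\}\le Cp/\nu. \tag{6.9}$$
*The same holds for $\widehat\Sigma^\circ$ if $p/n\to\gamma\in(0,L-1)$.*

*Proof of Lemma 3.* *Step 1: the singular values of $P_{-j}$ lie in $[c,C]$.* This is trivial for NERIVE. For $\widehat\Sigma^\circ$ we need $cI_p\preceq V_{-j}\preceq CI_p$. The upper bound follows from (6.4).

For the lower bound, consider the $n'=(L-1)(n-1)$ returns within the partitions $\ell\ne j$. Choose $\eta>0$ with $p\le(1-3\eta)n'$ for large $n$. The temporal covariance matrix of the noise returns is block diagonal with blocks $D$. All but at most $\eta n'+L$ of its eigenvalues are at least $4\eta^2$.

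Intersect the span of the corresponding eigenvectors with the kernel of the matrix of factor returns. The resulting subspace has dimension $d\ge(1-2\eta)n'$ and is independent of the noise. Restricted to this subspace, the return matrix is the sum of two terms. The first comes from $Z$ and has norm at most $C$. The second is $\Omega^{1/2}\Xi M^{1/2}$, where $\Xi$ is a standard Gaussian $p\times d$ matrix and $M\succeq4\eta^2I_d$.

By Theorem II.13 of Davidson and Szarek (2001),
$$\mathbb P\{\sigma_p(\Xi)<d^{1/2}-p^{1/2}-z\}\le e^{-z^2/2}.$$
Taking $z$ to be a small multiple of $n^{1/2}$ gives $V_{-j}\succeq cI_p$.

*Step 2: the held-out variances.* Fix $x\ne0$ and put $\varsigma^2=\|x\|^2+\|B^{\rm T}x\|^2$. Let $y$ be the vector of the $n-1$ returns of $x^{\rm T}Y$ within partition $j$. Then
$$x^{\rm T}\widetilde\Sigma_jx=y^{\rm T}Ay,\qquad A=A_0-\kappa I,$$
where $K(A_0)_{il}$ counts the windows of $K$ consecutive returns that contain both $i$ and $l$.

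The choice of $\kappa$ gives ${\rm tr}(AD)=0$. The diagonal entries of $A_0$ lie in $[0,1]$, and all but $2K$ of them equal 1. Hence $c\varsigma^2\le\mathbb E\,y^{\rm T}Ay\le C\varsigma^2$.

The covariance matrix $\Gamma$ of $y$ satisfies $\Gamma\preceq C\varsigma^2(n^{-1}I+D)$. Thus
$$\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2\le C\varsigma^4\{n^{-2}{\rm tr}(A^2)+2n^{-1}{\rm tr}(ADA)+{\rm tr}(ADAD)\}.$$
We bound the three traces.

- The matrix $A$ has bounded entries and bandwidth $K$, so ${\rm tr}(A^2)\le CnK$.
- Each column of $A$, padded with zeros at both ends, has at most $2K$ non-zero successive differences, each of size at most $2/K$. So ${\rm tr}(ADA)\le Cn/K$.
- The last trace is the squared Frobenius norm of the same quadratic form written in price levels. That matrix has at most five non-zero entries per row, each of size at most $2/K$. So ${\rm tr}(ADAD)\le Cn/K^2$.

The right side is therefore at most $C\varsigma^4(K/n+n/K^2)$.

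The columns $x_{ij}$ of $P_{-j}$ are independent of the returns within partition $j$. Apply (6.2) conditionally, with $z=2\log p$, and take a union bound. By (A1) and Step 1, with probability tending to one,
$$c(1+\|B^{\rm T}x_{ij}\|^2)\le\widehat d_{ij}:=x_{ij}^{\rm T}\widetilde\Sigma_jx_{ij}\le C(1+\|B^{\rm T}x_{ij}\|^2)\quad\text{for all }i,j. \tag{6.10}$$

*Step 3: few columns carry factor risk.* Take $S=\widetilde\Sigma_{-j}$, and order the columns so that the diagonal of $P_{-j}^{\rm T}SP_{-j}$ decreases. By Lemma 2(a), Lemma 2(d) and Step 1, the diagonal entries with index above $\bar N$ are at most $C\theta_\nu$.

For $x=\sum_{i>\bar N}a_ix_{ij}$, Lemma 2(a) then gives $x^{\rm T}Hx\le C\theta_\nu\|a\|^2$. Lemma 2(b) gives $\|U^{\rm T}x\|^2\le C\|a\|^2/\nu$. Since $U$ has $r$ columns,
$$\sum_{i>\bar N}\|B^{\rm T}x_{ij}\|^2\le Cp/\nu.$$
As $\nu^2\le p$, it follows that
$$\sum_{i=1}^p\min(1,\|B^{\rm T}x_{ij}\|^2)\le\bar N+Cp/\nu\le Cp/\nu. \tag{6.11}$$

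*Step 4: conclusion.* By (6.10), every summand of (2.3) is positive definite. The inverse of the whole estimator is therefore dominated by the inverse of the first summand, which is
$$\sum_i x_{i1}x_{i1}^{\rm T}/\widehat d_{i1}.$$
With (6.10) and (6.11), this gives the first two claims. For each $j$, all but $Cp/\nu$ of the $\widehat d_{ij}$ are at most $C$. So the estimator is a matrix of bounded norm plus a matrix of rank at most $Cp/\nu$. This gives the third claim. □

Let $\mathcal O$ be the group of orthogonal matrices that fix the columns of $U$. The next lemma says that a statistic equivariant under $\mathcal O$ cannot single out a direction orthogonal to the loadings. It is a Cramér–Rao argument along rotations. Wahl (2022) develops such arguments to obtain lower bounds for principal components.

**Lemma 4.** *Let (V1) and (E2) hold with $\Omega$ a multiple of $I_p$. Let $M$ be a positive semi-definite function of the returns, possibly randomized, that is equivariant under $\mathcal O$. Suppose $\|M\|\le h$ and ${\rm tr}M\le\tau$. Then for every non-random unit vector $v$ with $U^{\rm T}v=0$,*
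$$\mathbb E\,v^{\rm T}Mv\le\frac{2\tau+Ch\delta^2n^{1/2}}{p-r}.$$

*Proof of Lemma 4.* Average over the randomization and condition on $F$. Then $M$ is a function of $\mathcal E=\Delta(Z+\epsilon)$, and $M(O\mathcal E)=OM(\mathcal E)O^{\rm T}$ for $O\in\mathcal O$.

Put $q=p-r$, and extend $v=v_1$ to an orthonormal basis $v_1,\ldots,v_q$ of the orthogonal complement of the loadings. For $i\ge2$, let $J_i=v_iv^{\rm T}-vv_i^{\rm T}$. Let $\xi_i$ be the score at $\phi=0$ of the non-degenerate Gaussian family formed by the laws of $e^{\phi J_i}\mathcal E$.

Differentiate $\mathbb E\,v_i^{\rm T}M(e^{\phi J_i}\mathcal E)v$ at $\phi=0$ in two ways, once by equivariance and once through the density. This gives
$$\mathbb E(v^{\rm T}Mv-v_i^{\rm T}Mv_i)=\mathbb E(v_i^{\rm T}Mv\,\xi_i). \tag{6.12}$$

Let $\mathcal C$ be the covariance matrix of the stacked columns of $\mathcal E$, and let $\dot{\mathcal C}$ be its derivative in $\phi$. Then
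$$\mathbb E\xi_i^2=\tfrac12\|\mathcal C^{-1/2}\dot{\mathcal C}\mathcal C^{-1/2}\|_F^2.$$
The noise covariance commutes with $J_i$. So $\dot{\mathcal C}$ is block diagonal, with blocks
$$\dot{\mathcal C}_s=\int_{s/(nL)}^{(s+1)/(nL)}(J_i\Psi_t-\Psi_tJ_i)\,dt,\qquad\|\dot{\mathcal C}_s\|_F\le C\delta/n.$$
Also $\mathcal C\succeq c\,T\otimes I_p$, where $T=n^{-1}I+D$. By (6.1),
$$\mathbb E\xi_i^2\le C\sum_{s,s'}(T^{-1})_{ss'}^2\,{\rm tr}(\dot{\mathcal C}_s\dot{\mathcal C}_{s'})\le C\delta^2\,{\rm tr}(I+nD)^{-2}\le C\delta^2n^{1/2}=:\mathcal I.$$

Put $a=\mathbb E\,v^{\rm T}Mv$. Sum (6.12) over $i$ and use $\|Mv\|^2\le h\,v^{\rm T}Mv$ to get
$$qa-\tau\le(ha)^{1/2}(q\mathcal I)^{1/2}\le qa/2+h\mathcal I/2.$$
Rearranging gives the result. □

*Proof of Theorem 3.* We prove (i) with $\mathbf 1_p$ replaced by any non-random $b$ such that $\|b\|^2\le Cp$ and $\|(I_p-UU^{\rm T})b\|^2\ge cp$. Write
$$e=b/\|b\|=U\alpha+\beta v,$$
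where $v$ is a unit vector orthogonal to the loadings, $\|\alpha\|\le1$ and $c\le\beta\le1$.

Let $G=\widehat\Sigma^{-1}$, and let $\mathcal A$ be the event (6.9). This event is unchanged when $\widehat\Sigma$ is conjugated by an element of $\mathcal O$.

Apply Lemma 4 to $M=1_{\mathcal A}GUU^{\rm T}G$, whose trace and norm are at most $C/\nu$. This gives
$$\|U^{\rm T}Gv\|^2=O_P\Big(\frac{1+\delta^2n^{1/2}}{p\nu}\Big). \tag{6.13}$$

Apply Lemma 4 again to $1_{\mathcal A}\Pi$, where $\Pi$ projects onto the eigenvectors of $\widehat\Sigma$ counted in (6.9). This gives
$$v^{\rm T}\Pi v=O_P(1/\nu+n^{1/2}/p)=o_P(1).$$
Hence $v^{\rm T}Gv\ge c$ with probability tending to one. By the triangle inequality, with probability tending to one,
$$(e^{\rm T}Ge)^{1/2}\ge\beta(v^{\rm T}Gv)^{1/2}-\|U^{\rm T}GU\|^{1/2}\ge c.$$

The portfolio is $\widehat w=Ge/(\|b\|\,e^{\rm T}Ge)$, and $\|G\|\le C$ on $\mathcal A$. So $\|\widehat w\|^2=O_P(1/p)$. Moreover, with probability tending to one,
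$$R(\widehat w)\le C\|\widehat w\|^2+Cp\|U^{\rm T}\widehat w\|^2\le C\big(p^{-1}+\|U^{\rm T}GU\|^2+\|U^{\rm T}Gv\|^2\big).$$
By (6.9) and (6.13), this is
$$O_P\Big(\frac1p+\frac1{\nu^2}+\frac{\delta^2n^{1/2}}{p\nu}\Big).$$
Considering $p\le n$ and $p>n$ separately gives (i).

For (ii), replace $Y_s$ by $\Omega^{-1/2}Y_s$. The transformed noise is spherical. After an $r\times r$ change of factor coordinates, the transformed model satisfies (V1) with new constants. The vector $b=\Omega^{-1/2}\mathbf 1_p$ satisfies the conditions at the start of this proof.

By equivariance, $\Omega^{1/2}\widehat w^\circ$ is distributed as the portfolio computed from the transformed data with budget vector $b$. The transformation preserves the actual variance. The argument above used only rotation equivariance and (6.9), so it applies to $\widehat\Sigma^\circ$ by Lemma 3. □

*Proof of Theorem 4.* Write $e=p^{-1/2}\mathbf 1_p=\alpha u+\beta v$, where $v\perp u$ is a unit vector, $\alpha\ge c_0$ and $\alpha^2+\beta^2=1$ with $\beta>0$. For any positive multiple $G$ of $M^{-1}$,
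$$R(w(M))\ge p\{u^{\rm T}w(M)\}^2=\Big(\frac{u^{\rm T}Ge}{e^{\rm T}Ge}\Big)^2. \tag{6.14}$$
Put $g=u^{\rm T}Gu$.

(i) Take $G=\ell_0M^{-1}$, so that $I_p-\Pi_N\preceq G\preceq I_p$. Then $e^{\rm T}Ge\le1$. By Theorem 2, $g\ge c/(N\vee m)$ with probability tending to one.

The law of the returns is invariant under $\mathcal O$, and $\|Gu\|^2\le g$. Hence
$$\mathbb E\{(v^{\rm T}Gu)^2/g\}\le1/(p-1).$$
Since $pg\to\infty$ in probability, $v^{\rm T}Gu=o_P(g)$. So $u^{\rm T}Ge=\alpha g\{1+o_P(1)\}$, and (6.14) gives the claim.

(ii) The bound $R\ge1/p$ always holds, so only the term $1/n$ needs proof. Normalize $G$ so that ${\rm tr}G=p$. By equivariance, the law of the right side of (6.14) does not depend on the orthonormal pair $(u,v)$. We may therefore draw this pair uniformly at random.

Let $f$ be the vector of factor returns and $T=(nL)^{-1}I+D$. Then $\Delta Y=p^{1/2}uf^{\rm T}+\mathcal E$, where the rows of $\mathcal E$ are i.i.d. $N(0,T)$. Define
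$$J=f^{\rm T}T^{-1}f,\qquad h=\Delta Y\,T^{-1}f/J=p^{1/2}u+J^{-1/2}\zeta,$$
where $\zeta\sim N(0,I_p)$ is independent of $(u,f)$.

Given $(\Delta Y,f)$, the density of $u$ on the sphere is proportional to $\exp(p^{1/2}Ju^{\rm T}h)$. Put $\widehat u=h/\|h\|$ and $\rho=u^{\rm T}\widehat u$. Then
$$u=\rho\widehat u+(1-\rho^2)^{1/2}\xi,$$
where, given $(\Delta Y,f,\rho,G)$, the vector $\xi$ is uniform on the unit sphere orthogonal to $\widehat u$.

By (6.1), $J$ has mean of order $n^{1/2}$ and variance $O(n^{1/2})$. Also,
$$\frac{1-\rho^2}{\rho^2}=\frac{\|\zeta\|^2-(u^{\rm T}\zeta)^2}{\{(pJ)^{1/2}+u^{\rm T}\zeta\}^2}=\frac{1+o_P(1)}{J}.$$
So, with probability tending to one, $\rho\ge3/4$ and $1-\rho^2\ge cn^{-1/2}$.

The second moment of $\xi^{\rm T}G\xi$ is at most three times its squared mean. By the Paley–Zygmund inequality and the symmetry $\xi\mapsto-\xi$, the event
$$\widehat u^{\rm T}G\xi\ge0,\qquad\xi^{\rm T}G\xi\ge\frac{p-\widehat u^{\rm T}G\widehat u}{2p}$$
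has conditional probability at least $1/24$. On this event, when $\rho$ satisfies the bounds above,
$$g\ge\rho^2\,\widehat u^{\rm T}G\widehat u+(1-\rho^2)\frac{p-\widehat u^{\rm T}G\widehat u}{2p}\ge\frac{1-\rho^2}2\ge cn^{-1/2}.$$

Finally, given all the other variables, $v$ is uniform on the unit sphere orthogonal to $u$, and $\mathbb E\,v^{\rm T}Gv\le2$. By Markov's inequality and symmetry, the event $\{v^{\rm T}Gv\le4,\ u^{\rm T}Gv\ge0\}$ has conditional probability at least $1/4$. On it,
$$u^{\rm T}Ge\ge\alpha g,\qquad e^{\rm T}Ge\le g+4.$$
By (6.14), $R(w(M))\ge\alpha^2g^2/(g+4)^2\ge c/n$ with probability at least $1/96-o(1)$. □
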